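\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On Sharing Rules That Guarantee Individual Stability:\\ A Dichotomy for Regular Analytic Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rule for sharing the output of a coalition turns every cooperative game into a hedonic game. An individually stable partition always exists under equal sharing, which yields a common ranking, and under the Shapley value, which yields a potential. We prove that among regular rules there is no third possibility. A rule is regular if the payoffs in a coalition are analytic functions of the outputs of that coalition and of its subcoalitions, and each payoff rises from $-\infty$ to $\infty$, with positive derivative, in the coalition's own output. Outputs are arbitrary reals and agents come from an infinite pool. Linearity, anonymity and budget balance are not assumed. A regular rule guarantees an individually stable partition if and only if, after a fixed rescaling of each agent's payoff, either all members of a coalition receive the same amount, or all receive their marginal contributions to a potential. It guarantees a partition that is both Pareto optimal and individually stable if and only if it is of the first kind, which is a converse to the existence theorem of Caskurlu and Kizilkaya. In particular, on zero-normalized games, equal sharing and the Shapley value are the only symmetric, linear and budget-balanced rules that guarantee individual stability.
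\end{abstract}

\section{Introduction}

In a \emph{hedonic game}, agents are divided into coalitions, and each agent cares only about the coalition she joins \cite{BKS,BJ}. Such preferences often come from two ingredients: the output that each coalition can produce, and a \emph{sharing rule} that divides it \cite{Shenoy}. The rule is a law or a custom that is in force before the outputs are known. Whether stable coalitions can form for all outputs is therefore a property of the rule.

Three notions of stability are standard. A partition is \emph{core stable} if no group gains by forming a coalition of its own, and \emph{Nash stable} if no agent gains by switching coalitions. It is \emph{individually stable} if no agent gains by a switch that her new colleagues accept. The last notion suits partnerships, where a partner may leave at will but needs consent to enter.

Two general existence arguments are known for sharing rules. The first goes back to Farrell and Scotchmer \cite{FS}. If output is shared equally, then all agents rank coalitions in the same way, and we obtain a hedonic game with common ranking property (HGCRP). Such a game has a core stable partition \cite{FS}, which can be chosen to be individually stable as well \cite{Suk}. Caskurlu and Kizilkaya \cite{CK} proved that it can also be chosen to be Pareto optimal. The second argument applies when output is shared by the Shapley value. Each agent then receives her marginal contribution to a potential \cite{HM}, and a partition of maximum potential is Nash stable. This is the argument used for symmetric additively separable games \cite{BJ} and for subset-neutral games \cite{Suk}.

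Converse results are known for the core, for rules that divide a coalition's output without regard to the outputs of other coalitions. Pycia \cite{Pycia} showed that a strictly monotone and unbounded rule of this kind guarantees a nonempty core only if it aligns the agents' preferences. Related results appear in \cite{GI,AGIM}. This framework leaves out the Shapley value and most other solutions of cooperative game theory, since they depend on what subcoalitions could produce.

In cost sharing games, generalized weighted Shapley values are the only budget-balanced rules that guarantee a pure Nash equilibrium \cite{CRV,GMW}. There, a player uses several resources and adds up her shares, so an additive structure is part of the model. In a hedonic game each agent receives a single share, and stability depends only on ordinal comparisons. We know of no earlier characterization of the rules that guarantee individual stability, even among linear rules.

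\medskip
\noindent\textbf{Our Contributions}
\medskip

We let a rule depend on the identities of the agents and on the outputs of all subcoalitions. Agents come from an infinite pool, and outputs may be any real numbers. A rule is \emph{regular} if it is analytic and each payoff increases from $-\infty$ to $\infty$, with positive derivative, in the coalition's own output. Our first research question (RQ) is whether the two arguments above are the only ones.

\medskip
\noindent\textbf{RQ1.} \emph{Which regular rules guarantee an individually stable partition?}
\medskip

Theorem~\ref{thm:main} shows that there are exactly two families. Write $u_i(S)$ for the payoff of agent $i$ in coalition $S$. There must be increasing functions $f_i$ and a constant $\delta\in\{0,1\}$ such that, for all outputs, some set function $P$ satisfies
\[
f_i(u_i(S))=P(S)-\delta\, P(S\setminus\{i\})\qquad\text{for all $S$ and all $i\in S$}.
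\]
The case $\delta=0$ is a common ranking and the case $\delta=1$ is a potential. The linear budget-balanced members of these families are weighted division and the weighted Shapley values (Corollary~\ref{cor:linear}). Hence the familiar compromises between equality and marginalism all fail. These include the solidarity value \cite{NR}, and the egalitarian and discounted Shapley values \cite{Joosten} with parameter strictly between $0$ and $1$.

\medskip
\noindent\textbf{RQ2.} \emph{Which regular rules guarantee that individual stability is compatible with Pareto optimality?}
\medskip

By Theorem~\ref{thm:pareto}, exactly the common ranking rules do. They are also the only regular rules that guarantee a nonempty core. So, among regular rules, the hypothesis of the existence theorem in \cite{CK} is necessary, even if core stability is deleted from its conclusion.

The price of stability of HGCRP is linear in the number $n$ of agents \cite{CK}, which suggests the next question.

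\medskip
\noindent\textbf{RQ3.} \emph{Can another regular rule guarantee core stability at a lower price than equal sharing?}
\medskip

It cannot. With stand-alone payoffs normalized to zero, every such rule has price of stability at least $n/2$, and equal sharing attains this value (Theorem~\ref{thm:pos}).

\medskip
\noindent\textbf{RQ4.} \emph{Is analyticity needed?}
\medskip

It cannot be replaced by infinite differentiability (Example~\ref{ex:smooth}). It can be dropped when each payoff is an increasing bijection of the coalition's own output alone, vanishing at zero. For such rules, a guarantee of individual stability already forces a common ranking of the individually rational coalitions (Theorem~\ref{thm:output}).

\section{Notation and Preliminaries}

We fix an infinite pool of agents. A \emph{coalition} is a nonempty finite set of agents. We write $S+i$ for $S\cup\{i\}$, $S-i$ for $S\setminus\{i\}$, and $ijk$ for $\{i,j,k\}$.

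An \emph{economy} $(N,v)$ consists of a coalition $N$ and an \emph{output} $v(S)\in\R$ for each $S\subseteq N$ with $|S|\ge2$. A \emph{rule} $\varphi$ assigns a vector $\varphi(S,v)\in\R^S$ to each economy $(S,v)$ with $|S|\ge 2$. The hedonic game induced on $(N,v)$ has the payoffs
\[
u_i(\{i\})=0,\qquad u_i(S)=\varphi_i(S,v|_S)\quad\text{for }|S|\ge2,
\]
where $v|_S$ is the restriction of $v$ to the subsets of $S$. Outputs and payoffs are thus measured net of what agents earn alone. An agent's stand-alone income is part of her identity, on which the rule may depend.

A rule is \emph{regular} if the following hold for every $S$ with $|S|\geq 2$ and every $i\in S$.
\begin{itemize}
\item[(R1)] $\varphi_i(S,v)$ is a real analytic function of $v$.
\item[(R2)] When the outputs of the proper subsets of $S$ are fixed, the function $v(S)\mapsto\varphi_i(S,v)$ has positive derivative and maps $\R$ onto $\R$.
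\end{itemize}
A rule is \emph{budget-balanced} if $\sum_{i\in S}\varphi_i(S,v)=v(S)$. We assume this only where we say so. In particular, the analogous model with positive outputs and payoffs reduces to ours by taking logarithms and normalizing.

\begin{fact}\label{fact:coord}
Under a regular rule, take any family of non-singleton subsets of $N$ and choose one member of each. Replacing the outputs of these coalitions by the payoffs of the chosen members is an analytic change of coordinates on the space of economies on $N$. The new coordinates range freely over $\R$.
\end{fact}

Indeed, (R2) recovers the outputs uniquely in order of coalition size, and the Jacobian is triangular with positive diagonal. We also use the \emph{identity theorem}: an analytic function on $\R^d$ that vanishes on a nonempty open set vanishes everywhere.

For a partition $\pi$, let $u_i(\pi)$ be the payoff of $i$ in her coalition. A \emph{deviation} is an agent $i$ together with some $T\in\pi\cup\{\emptyset\}$ such that $i\notin T$ and $u_i(T+i)>u_i(\pi)$. The partition is
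\begin{itemize}
\item \emph{Nash stable} if it has no deviation;
\item \emph{individually stable} if it has no deviation with $u_j(T+i)\ge u_j(T)$ for all $j\in T$;
\item \emph{core stable} if no coalition $S$ has $u_i(S)>u_i(\pi)$ for all $i\in S$;
\item \emph{Pareto optimal} if no partition pays every agent at least as much and some agent more.
\end{itemize}
A rule \emph{guarantees} a property if every economy has a partition with that property.

We need one auxiliary notion. We say that $T$ \emph{welcomes} $i\notin T$ if $u_j(T+i)>u_j(T)$ for all $j\in T$. The empty set welcomes everyone. A \emph{move} is a deviation in which $T$ welcomes $i$, and a partition is \emph{weakly stable} if it has no move. Individually stable partitions and core stable partitions are both weakly stable. A coalition is \emph{individually rational} (IR) if it pays no member a negative amount. All coalitions of a weakly stable partition are IR.

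A \emph{scale} is an increasing bijection of $\R$. A rule is a \emph{common ranking rule} if there are scales $f_i$, one per agent, such that in every economy
\[
f_i(u_i(S))=f_j(u_j(S))\qquad\text{for all $S$ and all }i,j\in S.
\]
We call this common value the \emph{level} of $S$. A rule is a \emph{potential rule} if there are scales $f_i$ with $f_i(0)=0$ such that every economy $(N,v)$ has a function $P:2^N\to\R$ with
\[
f_i(u_i(S))=P(S)-P(S-i)\qquad\text{for all $S$ and all }i\in S.
\]

\begin{example}
Fix weights $\omega_i>0$. \emph{Weighted division} pays $\omega_i v(S)/\sum_{j\in S}\omega_j$ to agent $i$. It is a common ranking rule with $f_i(x)=x/\omega_i$, and equal weights give \emph{equal sharing}. Partners who have stand-alone incomes $\rho_i$ and split their gross output equally also use a common ranking rule, with $f_i(x)=x+\rho_i$.
\end{example}

\begin{example}\label{ex:shapley}
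The \emph{weighted Shapley value} is the unique budget-balanced potential rule with $f_i(x)=x/\omega_i$ \cite{HM}. Nonlinear scales are possible too. Any analytic scales with $f_i'>0$ and $f_i(0)=0$ define a regular potential rule through the recursion $\sum_{i\in S}f_i^{-1}(P(S)-P(S-i))=v(S)$, starting from $P=0$ on sets of size at most one. Ortmann's proportional value \cite{Ortmann} is the analogue with logarithmic scales.
\end{example}

A common ranking rule induces an HGCRP, in which the joint utility of a coalition is its level. We use the following result.

\begin{theorem}[Caskurlu and Kizilkaya \cite{CK}]\label{thm:CK}
If all agents in a finite hedonic game rank their coalitions by one function $U$, then some partition is simultaneously Pareto optimal, core stable and individually stable.
\end{theorem}

\section{Individually Stable Partitions}

In this section we prove the dichotomy and then specialize it to linear rules.

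\begin{theorem}\label{thm:main}
The following are equivalent for a regular rule.
\begin{itemize}
\item[(a)] It guarantees an individually stable partition.
\item[(b)] It guarantees a weakly stable partition.
\item[(c)] It is a common ranking rule or a potential rule.
\end{itemize}
\end{theorem}

The proof uses small economies, called links, that one agent wants to join when another is there. Three links in a ring can behave like the unsolvable roommates instance of Gale and Shapley \cite{GS}. Excluding such rings first yields an ordinal form of Myerson's balanced contributions property \cite{Myerson}. A second kind of link then shows that successive gains combine by an associative operation. Up to rescaling, this operation is either addition or the operation that forgets its first argument, and these give the two families.

\begin{proof}
\textit{(c) implies (a).} For common ranking rules this follows from Theorem~\ref{thm:CK}. For potential rules, normalize $P(\emptyset)=0$. Every deviation then increases $\sum_{S\in\pi}P(S)$, so a maximizer of this sum is Nash stable.

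We already noted that (a) implies (b).

\medskip
\textit{(b) implies (c).} Fix a regular rule that guarantees a weakly stable partition.

Let $(K,v)$ be an economy with two distinguished agents $p$ and $q$. The other members of $K$ are its \emph{inner agents}. A \emph{state} is a weakly stable partition $\sigma$ of one of the sets $K$, $K-p$, $K-q$, $K-p-q$ such that $\{q\}\notin\sigma$. The empty partition is allowed. An agent is \emph{present} if $\sigma$ covers her, and \emph{absent} otherwise. An absent agent $i$ \emph{can enter at} $t$ if some $T\in\sigma\cup\{\emptyset\}$ welcomes her and $u_i(T+i)\ge t$.

The economy is a \emph{link from $p$ to $q$ of type $(a,x;b,y)$} if every state $\sigma$ satisfies the following.
\begin{itemize}
\item[(L1)] If $p$ is present, then $u_p(\sigma)\le x$, and $q$ is present or can enter at $y$.
\item[(L2)] If $p$ is absent, then $p$ can enter at $a$, and $q$ is absent or has $u_q(\sigma)\le b$.
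\end{itemize}

\begin{lemma}\label{lem:ring}
Let $m_1,m_2,m_3$ be distinct agents, with indices taken modulo $3$. For each $k$, let $K_k$ be a link from $m_k$ to $m_{k+1}$ of type $(a_k,x_k;b_k,y_k)$. Suppose that the sets of inner agents are pairwise disjoint and contain none of $m_1,m_2,m_3$. Then the six inequalities $b_k<a_{k+1}$ and $x_{k+1}<y_k$, for $k=1,2,3$, cannot all hold.
\end{lemma}

\begin{proof}
Suppose that they hold. Any two of the links share exactly one agent, so their outputs can be combined in one economy on $K_1\cup K_2\cup K_3$. Choose the remaining outputs, in order of size, so that every coalition that lies in none of the $K_k$ fails to be IR.

Let $\pi$ be weakly stable. Let $\sigma_k$ consist of the coalitions of $\pi$ that lie in $K_k$, other than $\{m_{k+1}\}$. Then $\sigma_k$ is a state of $K_k$, and $m_{k+1}$ is present in exactly one of $\sigma_k$ and $\sigma_{k+1}$. Call $k$ \emph{active} if $m_k$ is present in $\sigma_k$.

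If $k$ and $k+1$ are both active, then by (L1) agent $m_{k+1}$ receives at most $x_{k+1}$ and can enter $\sigma_k$ at $y_k$. If neither is active, then by (L2) she receives at most $b_k$ and can enter $\sigma_{k+1}$ at $a_{k+1}$. In both cases $\pi$ has a move. So exactly one of any two consecutive indices is active, which is impossible on a cycle of length three.
\end{proof}

We now construct links. Let $H=\{h_1,\dots,h_m\}$ be a nonempty set of \emph{hosts}, let $H_j=\{h_1,\dots,h_j\}$, and let $K=H+p+q$ for two \emph{visitors} $p,q\notin H$. A \emph{background} $w$ specifies all outputs in $K$ except those of $H+p$, $H+q$ and $K$. Put
\[
a=u_p(H+p),\qquad x=u_p(K),\qquad b=u_q(H+q),\qquad y=u_q(K).
\]
By Fact~\ref{fact:coord}, $(w,a,b,x)$ are coordinates. Hence $y=F_w^{a,b}(x)$ for a function that is jointly analytic in $(w,a,b,x)$. As a function of $x$, it is a scale with positive derivative.

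A background is \emph{good} if it satisfies two conditions:
\begin{itemize}
\item for $1\le j<m$, the coalition $H_j$ welcomes $h_{j+1}$, whose payoff in $H_{j+1}$ is positive;
\item apart from $H_2,\dots,H_m$, no coalition whose output it specifies is IR.
\end{itemize}
These conditions are open, and they can be met by choosing the outputs in order of size.

For a fixed background, we say that $H$ \emph{admits $p$ above} $c\ge0$ if $H$ welcomes $p$ whenever $u_p(H+p)>c$. By (R2), this holds for all large $c$. We also consider the condition
\begin{equation}\label{eq:C}
H+p\text{ welcomes }q,\quad\text{and}\quad H+q\text{ welcomes }p.
\end{equation}
It is open, and for fixed $w,a,b$ it holds for all large $x$.

\begin{lemma}\label{lem:plain}
If the background is good, $H$ welcomes $p$, $a>0$ and \eqref{eq:C} holds, then $K$ is a link from $p$ to $q$ of type $(a,x;b,y)$.
\end{lemma}

\begin{proof}
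Consider a state, and let $T$ be the coalition of $h_1$. Every non-singleton IR coalition contains $h_1$, so all present agents outside $T$ are alone. If $T=H_j$ with $j<m$, then $h_{j+1}$ has a move. Hence $T$ is $H$, $H+p$, $H+q$ or $K$.

By \eqref{eq:C} we have $x>a$. Thus both $H$ and $H+q$ welcome $p$ and offer her at least $a>0$. If $p$ is present, it follows that $T$ is $H+p$ or $K$, and (L1) holds. If $p$ is absent, then $T$ is $H$ or $H+q$, and (L2) holds.
\end{proof}

Let $J$ be a finite set of agents. We call an analytic scale $G$ an \emph{$(a,b)$-transfer from $p$ to $q$ through $J$} if, for all large $x$,
\begin{itemize}
\item $(a,x;b,G(x))$ is a limit of types of links from $p$ to $q$ whose set of inner agents is $J$, and
\item $(b,G(x);a,x)$ is a limit of types of links from $q$ to $p$ whose set of inner agents is $J$.
\end{itemize}

\begin{lemma}\label{lem:close}
Let $p,q,r$ be distinct. Let $J,H',H''$ be pairwise disjoint sets that avoid them, with $H'$ and $H''$ nonempty. Let $w'$ and $w''$ be good backgrounds on $H'+q+r$ and $H''+r+p$. Suppose that $H'$ admits $q$ above $b$ and $r$ above $c$, and that $H''$ admits $r$ above $c$ and $p$ above $a$. Then every $(a,b)$-transfer $G$ from $p$ to $q$ through $J$ satisfies
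\[
F_{w''}^{c,a}\circ F_{w'}^{b,c}\circ G=\mathrm{id}.
\]
\end{lemma}

\begin{proof}
Given $x$, define $t$ and $y$ by $F_{w''}^{c,a}(t)=x$ and $F_{w'}^{b,c}(y)=t$. Let $x$ be large. Then $t$ and $y$ are large, so the two corresponding economies satisfy \eqref{eq:C}.

Suppose that $G(x)>y$. For small $\varepsilon>0$, perturbing the two economies and applying Lemma~\ref{lem:plain} gives links
\begin{align*}
&\text{from $r$ to $p$ of type }(c+\varepsilon,\ t_\varepsilon;\ a-\varepsilon,\ x+\varepsilon),\\
&\text{from $q$ to $r$ of type }(b+\varepsilon,\ y_\varepsilon;\ c,\ t_\varepsilon+\varepsilon).
\end{align*}
In each type the second entry is determined by the other three, and $t_\varepsilon\to t$ and $y_\varepsilon\to y$ as $\varepsilon\to0$. Fix a small $\varepsilon$ with $y_\varepsilon<G(x)$, and take a link from $p$ to $q$ with inner agents $J$ whose type is close enough to $(a,x;b,G(x))$. These three links satisfy all six inequalities of Lemma~\ref{lem:ring}, a contradiction. Hence $G(x)\le y$.

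The same argument in the reverse direction, with $p,q$ exchanged and $H',H''$ exchanged, gives $G^{-1}(y)\le x$. So the claimed identity holds for all large $x$, and the identity theorem extends it to all $x$.
\end{proof}

The next lemma says that, when gains are suitably measured, $p$ gains as much from the arrival of $q$ as $q$ gains from the arrival of $p$.

\begin{lemma}\label{lem:L}
There are analytic functions $L_i:\R^2\to\R$, one per agent, such that each $L_i(a,\cdot)$ is a scale with positive derivative, and
\begin{equation}\label{eq:L}
L_p\bigl(u_p(S-q),u_p(S)\bigr)=L_q\bigl(u_q(S-p),u_q(S)\bigr)
\end{equation}
in every economy, for all $S$ with $|S|\ge3$ and all distinct $p,q\in S$. Moreover, under the hypotheses of Lemma~\ref{lem:close},
\begin{equation}\label{eq:transfer}
L_p(a,x)=L_q(b,G(x))\qquad\text{for all }x.
\end{equation}
\end{lemma}

\begin{proof}
If $w$ is a good background on $H+p+q$ and $a,b$ are large, then $F_w^{a,b}$ is an $(a,b)$-transfer through $H$, by Lemma~\ref{lem:plain} applied in both directions. So Lemma~\ref{lem:close} gives
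\[
F_{w''}^{c,a}\circ F_{w'}^{b,c}\circ F_w^{a,b}=\mathrm{id}
\]
for any good $w,w',w''$ and all sufficiently large $a,b,c$. The identity theorem extends this first to all $a,b,c$, and then to all backgrounds.

Any two choices of $(H,w)$ can be completed by the same $r,H',H'',w',w''$, because the pool is infinite. Therefore $F_w^{a,b}$ depends only on $p,q,a,b$, and we denote it by $F_{pq}^{a,b}$. By definition, its inverse is $F_{qp}^{b,a}$. The identity above becomes
\begin{equation}\label{eq:cocycle}
F_{qr}^{b,c}\circ F_{pq}^{a,b}=F_{pr}^{a,c}\qquad\text{for distinct }p,q,r.
\end{equation}

Fix an agent $o$, and put $L_i(a,\cdot)=F_{io}^{a,0}$ for $i\ne o$. By \eqref{eq:cocycle},
\begin{equation}\label{eq:LF}
L_q(b,\cdot)\circ F_{pq}^{a,b}=L_p(a,\cdot)
\end{equation}
for distinct $p,q\ne o$. By \eqref{eq:cocycle} and \eqref{eq:LF}, the map $L_q(b,\cdot)\circ F_{oq}^{a,b}$ does not change when $(q,b)$ is replaced by any $(q',b')$ with $q'\notin\{o,q\}$. It is thus independent of $(q,b)$, and we take it as $L_o(a,\cdot)$. Now \eqref{eq:LF} holds for all distinct $p,q$.

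Taking $H=S-p-q$ gives \eqref{eq:L}. The conclusion of Lemma~\ref{lem:close} says that $G=F_{pq}^{a,b}$, which gives \eqref{eq:transfer}.
\end{proof}

Equation \eqref{eq:L} does not yet give the dichotomy. A discounted Shapley value, where $u_i(S)=P(S)-\delta P(S-i)$, satisfies it with $L_i(a,x)=x-\delta a$ for every $\delta$. We therefore build a second kind of link, in which an additional agent $s$ arrives and leaves together with $p$.

\begin{lemma}\label{lem:relay}
Let $Z=\{z,p,q,s\}$ consist of four distinct agents. Every economy on $Z$ with $u_s(zps)=u_s(zqs)$ satisfies
\[
L_p\bigl(u_p(zp),u_p(Z)\bigr)=L_q\bigl(u_q(zq),u_q(Z)\bigr).
\]
\end{lemma}

\begin{proof}
Use coordinates that include $a=u_p(zp)$, $b=u_q(zq)$, $u_s(zps)$, $u_s(zqs)$ and $x=u_p(Z)$. The economies in question form a hyperplane. We parametrize it by $x$ and the vector $\xi$ of the remaining free coordinates, one of which is $t=u_s(zps)=u_s(zqs)$. Then $u_q(Z)=G_\xi(x)$ is analytic in $(\xi,x)$ and is a scale in $x$.

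Take a new agent $s'$ and put $J=\{z,s,s'\}$. Fix $r,H',H''$ and good backgrounds $w',w''$ as in Lemma~\ref{lem:close}, and fix a number $c$ above which $H'$ and $H''$ admit their visitors. Let $\Omega$ be the set of all $\xi$ for which:
\begin{itemize}
\item $a,b>c$, and no non-singleton subset of $Z-z$ is IR;
\item every $T\subset Z$ with $z\in T$ and $|T|\le2$ welcomes every $i\in Z\setminus T$, and $u_i(T+i)>0$;
\item the pair $ss'$ pays $s'$ a positive amount when it pays $t$ to $s$.
\end{itemize}
This set is open. It is nonempty, as we see by making the outputs of the pairs containing $z$ large, and then making $v(zpq)$ and $t$ large. Fix $\xi\in\Omega$ and a large $x$. The second condition then holds for $|T|=3$ as well. So, among the subsets of $Z$ that contain $z$, all payoffs strictly increase with inclusion.

Change two coordinates to $u_s(zps)=t+\varepsilon$ and $u_s(zqs)=t-\varepsilon$, where $\varepsilon>0$ is small enough to preserve these strict inequalities. Add $s'$ with $u_s(ss')=t$, and let no other non-singleton coalition containing $s'$ be IR. We claim that this is a link from $p$ to $q$ of type $(a,x;b,u_q(Z))$.

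Consider a state, and let $T$ be the coalition of $z$. If $p$ or $q$ is present, then she is in $T$, since otherwise she would be alone and could move to $T$.
\begin{itemize}
\item Suppose that $p$ is present. Then $s\in T$, since outside $T$ she receives at most $t$ and $T$ offers her at least $t+\varepsilon$. So $T$ is $zps$ or $Z$, and (L1) holds.
\item Suppose that $p$ is absent. Then $s\notin T$, since in $T$ she would receive at most $t-\varepsilon$ and could move to $s'$, who would be alone. So $T$ is $\{z\}$ or $zq$, and (L2) holds.
\end{itemize}
This proves the claim. The opposite perturbation gives a link from $q$ to $p$ of type $(b,u_q(Z);a,x)$. Letting $\varepsilon\to0$ shows that $G_\xi$ is an $(a,b)$-transfer through $J$. By \eqref{eq:transfer}, $L_p(a,x)=L_q(b,G_\xi(x))$ for all $\xi\in\Omega$ and all $x$. The identity theorem extends this to all $\xi$.
\end{proof}

\begin{lemma}\label{lem:dich}
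One of the following holds.
\begin{itemize}
\item[(i)] There are analytic scales $f_i$ such that $L_i(a,x)=f_i(x)$ for all $i,a,x$.
\item[(ii)] There are scales $g$ and $f_i$, with $f_i(0)=0$, such that $g(L_i(a,x))=f_i(x)-f_i(a)$ for all $i,a,x$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $a*_i\lambda$ denote the unique $x$ with $L_i(a,x)=\lambda$. Given distinct $p,q$ and reals $a,b,\lambda,\mu$, use Fact~\ref{fact:coord} to choose an economy on $Z=\{z,p,q,s\}$ with
\begin{gather*}
u_p(zp)=a,\qquad u_q(zq)=b,\qquad u_s(zs)=0,\\
u_s(zps)=u_s(zqs)=0*_s\lambda,\qquad u_p(Z)=(a*_p\lambda)*_p\mu.
\end{gather*}
Applying \eqref{eq:L} to $zps$ and $zqs$ gives $u_p(zps)=a*_p\lambda$ and $u_q(zqs)=b*_q\lambda$. Applying it to $Z$ gives $u_q(Z)=(b*_q\lambda)*_q\mu$. By Lemma~\ref{lem:relay},
\[
L_p\bigl(a,(a*_p\lambda)*_p\mu\bigr)=L_q\bigl(b,(b*_q\lambda)*_q\mu\bigr).
\]
So this number depends only on $\lambda$ and $\mu$. Denoting it by $\lambda\diamond\mu$, we have
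\begin{equation}\label{eq:action}
(a*_i\lambda)*_i\mu=a*_i(\lambda\diamond\mu)\qquad\text{for all }i,a,\lambda,\mu.
\end{equation}
The operation $\diamond$ is analytic, and each map $\mu\mapsto\lambda\diamond\mu$ is a scale with positive derivative. Expanding $((a*_i\lambda)*_i\mu)*_i\nu$ in two ways by \eqref{eq:action} shows that $\diamond$ is associative.

Let $e(\lambda)$ be the unique solution of $\lambda\diamond e(\lambda)=\lambda$. It is continuous in $\lambda$ by the implicit function theorem. Associativity gives $\lambda\diamond(e(\lambda)\diamond\mu)=\lambda\diamond\mu$, and hence $e(\lambda)\diamond\mu=\mu$ for all $\lambda,\mu$.

Suppose that $e$ is not constant. Then $\nu\diamond\mu=\mu$ for all $\mu$ and all $\nu$ in an open interval, and so for all $\mu,\nu$. By \eqref{eq:action}, $(0*_i\nu)*_i\mu=0*_i\mu$. Since $0*_i\nu$ ranges over $\R$, the value $a*_i\mu$ does not depend on $a$. This is (i).

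Suppose that $e$ is constant, so that it is a two-sided identity. We follow the classical solution of the associativity equation by differentiation \cite{Aczel}. Let $\psi(\lambda)>0$ be the derivative of $\nu\mapsto\lambda\diamond\nu$ at $e$, and let $g(\lambda)=\int_e^\lambda dt/\psi(t)$. Differentiating $(\lambda\diamond\mu)\diamond\nu=\lambda\diamond(\mu\diamond\nu)$ at $\nu=e$ gives
\[
\psi(\lambda\diamond\mu)=\frac{\partial(\lambda\diamond\mu)}{\partial\mu}\,\psi(\mu).
\]
So $g(\lambda\diamond\mu)-g(\mu)$ does not depend on $\mu$. Setting $\mu=e$ yields $g(\lambda\diamond\mu)=g(\lambda)+g(\mu)$. The range of $g$ is an open interval that contains $0$ and is closed under addition. Hence $g$ is a scale.

Put $f_i(x)=g(L_i(0,x))$. Given $a$ and $x$, write $a=0*_i\lambda$ and $x=a*_i\mu$. Then $x=0*_i(\lambda\diamond\mu)$, so
\[
f_i(x)=g(\lambda)+g(\mu)=f_i(a)+g(L_i(a,x)).
\]
Taking $a=0$ shows that $f_i(0)=0$. This is (ii).
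\end{proof}

It remains to treat coalitions of size two, which \eqref{eq:L} does not cover.

\begin{lemma}\label{lem:pairs}
In both cases of Lemma~\ref{lem:dich}, $f_p(u_p(pq))=f_q(u_q(pq))$ for every pair $pq$ and every output.
\end{lemma}

\begin{proof}
Let $G$ be the analytic scale with $u_q(pq)=G(u_p(pq))$. If the pair pays $x>0$ to $p$ and $G(x)>0$ to $q$, then it is a link of type $(0,x;0,G(x))$ with no inner agents. Indeed, its states are $\{pq\}$, $\{\{p\}\}$ and the empty partition, and (L1) and (L2) hold in each. By symmetry, $G$ is a $(0,0)$-transfer through $\emptyset$.

\textit{Case (i).} Fix $r,H',H''$ and good backgrounds as in Lemma~\ref{lem:close}, and a number $c$ above which $H'$ and $H''$ admit their visitors. For all large $\lambda'$ and $\lambda''$, Lemma~\ref{lem:plain} and \eqref{eq:L} give links
\begin{align*}
&\text{from $q$ to $r$ of type }\bigl(c+1,\ f_q^{-1}(\lambda');\ -1,\ f_r^{-1}(\lambda')\bigr),\\
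&\text{from $r$ to $p$ of type }\bigl(c+1,\ f_r^{-1}(\lambda'');\ -1,\ f_p^{-1}(\lambda'')\bigr).
\end{align*}
If $x$ is large and $f_p(x)<f_q(G(x))$, choose $f_p(x)<\lambda''<\lambda'<f_q(G(x))$. These two links and the pair then contradict Lemma~\ref{lem:ring}. The opposite inequality is excluded symmetrically. So $f_p(x)=f_q(G(x))$ for all large $x$, and hence for all $x$.

\textit{Case (ii).} Take $H'=\{h_1,h_2\}$, with a good background in which every pair formed by a host and a visitor pays the visitor a negative amount. If $i$ is a visitor and $u_i(H'+i)>0$, then \eqref{eq:L} gives
\[
f_{h_1}(u_{h_1}(H'+i))-f_{h_1}(u_{h_1}(H'))=f_i(u_i(H'+i))-f_i(u_i(\{h_2,i\}))>0.
\]
The same holds for $h_2$, so $H'$ admits its visitors above $0$. Choose $H''$ in the same way. Then \eqref{eq:transfer} applies with $a=b=c=0$, and gives $f_p(x)=f_q(G(x))$.
\end{proof}

In case (i), equation \eqref{eq:L} and Lemma~\ref{lem:pairs} say that the rule is a common ranking rule. In case (ii), they say that
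\begin{equation}\label{eq:bc}
f_p(u_p(S))-f_p(u_p(S-q))=f_q(u_q(S))-f_q(u_q(S-p))
\end{equation}
for all $S$ and all distinct $p,q\in S$. We construct $P$ by induction on size, as in \cite{HM}. Let $P=0$ on sets of size at most one. For $|S|\ge2$, the induction hypothesis gives
\[
f_p(u_p(S-q))-f_q(u_q(S-p))=P(S-q)-P(S-p).
\]
By \eqref{eq:bc}, the number $f_p(u_p(S))+P(S-p)$ is then the same for all $p\in S$, and we take it as $P(S)$. Hence the rule is a potential rule.
\end{proof}

We call a rule \emph{linear} if every $\varphi_i(S,\cdot)$ is linear, and \emph{symmetric} if it commutes with renaming the agents.

\begin{corollary}\label{cor:linear}
Let $\varphi$ be linear and budget-balanced, with a positive coefficient of $v(S)$ in every $\varphi_i(S,v)$. Then $\varphi$ guarantees an individually stable partition if and only if it is weighted division or a weighted Shapley value. In particular, equal sharing and the Shapley value are the only symmetric, linear and budget-balanced rules with this guarantee.
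\end{corollary}

\begin{proof}
The rule is regular, so Theorem~\ref{thm:main} applies. It shows at once that the listed rules have the guarantee.

For the converse, fix an agent $o$, and put $f=f_o$ and $\omega_o=1$. For $i\ne o$, linearity gives $u_i(oi)=\omega_iu_o(oi)$ for a constant $\omega_i>0$. In both families the two members of a pair have the same scaled payoff, so $f_i(x)=f(x/\omega_i)$. For a common ranking rule, it follows that $u_i(S)/\omega_i$ is the same for all $i\in S$. This is weighted division.

For a potential rule, consider the vectors
\[
(a,x,b,y)=\bigl(u_p(zp)/\omega_p,\ u_p(zpq)/\omega_p,\ u_q(zq)/\omega_q,\ u_q(zpq)/\omega_q\bigr)
\]
that arise from economies on $\{z,p,q\}$. They form a linear space. By Fact~\ref{fact:coord} and \eqref{eq:bc}, they are exactly the solutions of $f(x)-f(a)=f(y)-f(b)$. Adding the solutions $(a,a,0,0)$ and $(0,t,0,t)$ gives $f(a+t)=f(a)+f(t)$. Since $f$ is increasing, it is linear. By Example~\ref{ex:shapley}, the rule is a weighted Shapley value.

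Finally, symmetry and budget balance make the coefficient of $v(S)$ equal to $1/|S|$ and make all weights equal.
\end{proof}

\section{Pareto Optimal and Individually Stable Partitions}

We now show that Pareto optimality separates the two families. This gives the converse of Theorem~\ref{thm:CK} for regular rules.

\begin{theorem}\label{thm:pareto}
The following are equivalent for a regular rule.
\begin{itemize}
\item[(a)] It guarantees a partition that is Pareto optimal and individually stable.
\item[(b)] It guarantees a core stable partition.
\item[(c)] It guarantees a partition that is Pareto optimal, core stable and individually stable.
\item[(d)] It is a common ranking rule.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:CK}, (d) implies (c), which in turn implies (a) and (b). A Pareto improvement of a core stable partition is core stable. So each of (a) and (b) guarantees a partition that is Pareto optimal and weakly stable. By Theorem~\ref{thm:main}, it suffices to show that no regular potential rule has this guarantee.

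Take six agents $1,\dots,6$. Let $Q(\emptyset)=0$ and $Q(S)=-5(|S|-1)$ for nonempty $S$, with the following exceptions:
\begin{gather*}
Q(12)=Q(45)=4,\qquad Q(13)=Q(46)=3,\qquad Q(15)=Q(24)=-1,\\
Q(135)=Q(156)=Q(234)=0,\qquad Q(1356)=2.
\end{gather*}
By Fact~\ref{fact:coord}, there is an economy in which one chosen member $i$ of each non-singleton $S$ has $f_i(u_i(S))=Q(S)-Q(S-i)$. By induction on size, its potential is $Q$ up to an additive constant. So the same formula holds for all members. We state payoffs in these scaled units.

Each exception raises the value of $Q$. Hence a non-exceptional coalition with at least two members pays each of them at most $-5$. The pairs $15$ and $24$ pay $-1$, and $135$ pays $-3$ to agent $5$. This leaves the following non-singleton IR coalitions, with payoffs listed in the order of their members.
\[
\begin{array}{c|ccccc}
\text{coalition}&12,\ 45&13,\ 46&234&156&1356\\ \hline
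\text{payoffs}&(4,4)&(3,3)&(5,1,5)&(5,5,1)&(12,2,12,2)
\end{array}
\]
Let $\pi$ be weakly stable. None of the following cases can occur.
\begin{itemize}
\item If $\pi$ contains both $234$ and $156$, then agent $3$ can move to $156$.
\item If $\pi$ contains $1356$, or contains $156$ but not $234$, then agent $4$ is alone and agent $6$ can move to her.
\item If $\pi$ contains $234$ but not $156$, then agent $1$ is alone and agent $3$ can move to her.
\end{itemize}
So $\pi$ consists of pairs and singletons. It does not contain $13$, since agent $1$ could then move to agent $2$. Likewise, it does not contain $46$. Its payoff vector is therefore at most $(4,4,0,4,4,0)$. The partition $\{234,156\}$ pays $(5,5,1,5,5,1)$, so $\pi$ is not Pareto optimal.
\end{proof}

No choice of regular rule allows individual stability to be strengthened to Nash stability in this theorem.

\begin{corollary}
No regular rule guarantees a partition that is Pareto optimal and Nash stable.
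\end{corollary}

\begin{proof}
By Theorem~\ref{thm:pareto}, such a rule would be a common ranking rule. Take agents $z,z',p,q$ and a number $M$ above the levels of their singletons. Give level $M$ to $zp$ and $z'p$, level $M+1$ to $zpq$ and $z'pq$, and level $M+2$ to $zq$ and $z'q$. Let no other non-singleton coalition be IR. Consider a partition into IR coalitions. If $q$ is alone, she gains by joining the coalition of $z$. If she is in a pair, then $p$ gains by joining it. If she is in a triple, she gains by joining the remaining agent. So no partition is Nash stable.
\end{proof}

\section{Quantification of Inefficiency}

The welfare of a partition is the sum of the payoffs. The \emph{price of stability} (PoS) of a rule on a set $N$ is the supremum of the ratio between the optimal welfare and the welfare of the best core stable partition. The supremum is taken over the economies on $N$ with positive optimal welfare. The \emph{price of anarchy} (PoA) uses the worst core stable partition instead. Theorem~\ref{thm:pareto} lets us adapt the lower bound example of \cite{CK} to all regular rules at once.

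\begin{theorem}\label{thm:pos}
On any set of $n\ge3$ agents, every regular rule that guarantees a core stable partition has PoS at least $n/2$. Equal sharing has PoS and PoA equal to $n/2$.
\end{theorem}

\begin{proof}
The rule is a common ranking rule by Theorem~\ref{thm:pareto}. Choose $\lambda>\max_{i\in N}f_i(0)$, and number the agents so that the positive numbers $s_i=f_i^{-1}(\lambda)$ are nondecreasing. Give level $\lambda$ to $N$ and level $\lambda+\varepsilon$ to the pair $12$, and let no other non-singleton coalition be IR. The only core stable partition consists of $12$ and singletons. As $\varepsilon\to0$, its welfare tends to $s_1+s_2\le\frac2n\sum_is_i$, whereas $\{N\}$ has welfare $\sum_is_i$.

Under equal sharing, let $\lambda>0$ be the largest value of $v(S)/|S|$. The optimal welfare is at most $n\lambda$. In a core stable partition, some agent receives $\lambda$, since otherwise a maximizing coalition would block. Her coalition has at least two members, and no payoff is negative. So the welfare is at least $2\lambda$.
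\end{proof}

The corresponding bound in \cite{CK} is $n$, because singletons may have positive utility there.

\section{Analytic vs.\ Non-Analytic Rules}

Theorem~\ref{thm:main} fails for infinitely differentiable rules. The reason is that a rule can be altered on coalitions that single agents cannot create.

\begin{example}\label{ex:smooth}
Let $\chi(t)=e^{1/t}$ for $t<0$ and $\chi(t)=0$ otherwise. Share equally, except that in each triple $ijk$ one fixed member pays $\chi(v(ij))\chi(v(ik))\chi(v(jk))$ to another. This rule is infinitely differentiable and budget-balanced, and it satisfies (R2).

Call a triple \emph{exceptional} if all its pairs have negative output. Given an economy, make the outputs of the exceptional triples negative, and take a partition that is individually stable under equal sharing. It contains no exceptional triple and no pair inside one. So no deviator can end up in an exceptional triple, and the partition is individually stable in the original economy under the new rule.

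The rule belongs to neither family. In either one, equal sharing in pairs would force all scales to coincide. A common ranking rule would then be equal sharing. A potential rule would pay $i$ and $j$ different amounts in $ijk$ whenever $v(ik)>v(jk)>0$.
\end{example}

In contrast, no differentiability is needed for rules that ignore subcoalitions. The next result is an analogue, for individual stability, of Pycia's theorem on the core \cite{Pycia}.

\begin{theorem}\label{thm:output}
Suppose that each $\varphi_i(S,v)$ depends on $v$ only through $v(S)$, by a scale that vanishes at $0$. Then $\varphi$ guarantees an individually stable partition if and only if there are increasing bijections $f_i$ of $[0,\infty)$ such that $f_i(u_i(S))=f_j(u_j(S))$ whenever $i,j\in S$ and $v(S)\ge0$. In that case it guarantees a partition that is Pareto optimal, core stable and individually stable.
\end{theorem}

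\begin{proof}
\textit{(If)} Let $U(S)$ be the common scaled payoff if $S$ is IR, and let $U(S)=-1$ otherwise. Take the partition given by Theorem~\ref{thm:CK} for $U$. Its coalitions are IR. Hence so is every coalition that blocks it, is formed by admitting a deviator with consent, or belongs to a Pareto improvement. On IR coalitions, $U$ represents the true preferences. So the partition has all three properties in the induced game.

\textit{(Only If)} The proofs of Lemmas~\ref{lem:ring} and~\ref{lem:plain} use no differentiability, so both lemmas apply. Let $p,q\in K$ be distinct and let $v(K)>0$. We claim that the other outputs can be chosen so that $K$ is a link of type $(a,u_p(K);b,u_q(K))$ with $b<0\le a$. If $K=pq$, we may take $a=0$ and $b=-1$, because $q$ is never present without $p$. Otherwise, let $H=K-p-q$. Give $H+p,H_m,\dots,H_2$, in this order, sufficiently small positive outputs, and give all other proper non-singleton subsets negative outputs. Lemma~\ref{lem:plain} then proves the claim.

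Let $G^K_{pq}$ be the increasing bijection of $[0,\infty)$ that sends $u_p(K)$ to $u_q(K)$, and omit the superscript when $K=pq$. For $r\notin K$, put $\Gamma=G_{rp}\circ G_{qr}\circ G^K_{pq}$. Suppose that $\Gamma(x_1)>x_1$ for some $x_1>0$. By continuity, there are $x_2,x_3>0$ with
\[
x_2<G^K_{pq}(x_1),\qquad x_3<G_{qr}(x_2),\qquad x_1<G_{rp}(x_3).
\]
The corresponding links on $K$, $qr$ and $rp$ contradict Lemma~\ref{lem:ring}. The same argument applies to $\Gamma^{-1}$ with the links reversed, so $\Gamma$ is the identity. It follows that $G^K_{pq}=G_{pq}$ and $G_{qr}\circ G_{pq}=G_{pr}$. Fix an agent $o$. Then $f_o=\mathrm{id}$ and $f_i=G_{io}$ for $i\ne o$ have the required property.
\end{proof}

\section{Conclusion}

We determined which regular sharing rules guarantee stable partitions, when agents come from an infinite pool and outputs are arbitrary reals:
\begin{itemize}
\item individual stability is guaranteed exactly by the common ranking rules and the potential rules;
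\item individual stability together with Pareto optimality is guaranteed exactly by the common ranking rules, and so is core stability.
\end{itemize}
Within this class, a common ranking is the only way to reconcile Pareto optimality with individual stability, and no rule that guarantees a nonempty core has a lower price of stability than equal sharing.

Three questions remain open. The first is to describe the continuous rules that guarantee individual stability, which form a larger class by Example~\ref{ex:smooth}. The second is whether new rules appear when coalitions have at most three members, since Lemma~\ref{lem:relay} uses a coalition of four. The third is whether new rules appear when outputs are superadditive, since our constructions rely on making many coalitions unprofitable.

\end{document}
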